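# THE SHARP ONE-STEP COST CONVERGENCE RATIO OF FEASIBLE GRADIENT-SPAN METHODS UNDER MFCQ AND QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct a first-order phase I - phase II method and bound its cost convergence ratio at a minimizer of a twice continuously differentiable problem. We assume the Mangasarian-Fromovitz constraint qualification (MFCQ) and quadratic growth, but not convexity, strict complementarity or uniqueness of multipliers. The bound is an explicit function $R(\kappa)$ of a second-order condition number $\kappa$. It equals the Kantorovich ratio $((\kappa-1)/(\kappa+1))^2$ for $\kappa\ge3$ and is strictly larger for $1<\kappa<3$. No feasible method that steps in the span of the current gradients can guarantee a smaller one-step ratio at all points near such minimizers.

The method evaluates gradients once per iteration and searches a finite parameter set, which is refined at an arbitrarily slow pace. If the curvature bounds are known and $\kappa\ge3$, three convex quadratic programs per iteration suffice. Under the hypotheses for which Wiest and Polak obtained the ratio $1-\beta m_0/M_0$, the new method has ratio at most $((M_0-m_0)/(M_0+m_0))^2$.

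## KEY WORDS

Feasible descent methods, rate of convergence, degenerate nonlinear programs, quadratic growth, Kantorovich inequality.

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le0\ \ \forall j\in\underline p\},\tag{1.1}$$

in which $\underline p=\{1,\dots,p\}$ and all the functions are continuously differentiable. A *feasible descent method* keeps its iterates feasible and lowers the cost once it has found a feasible point. For a sequence $x_i\to\hat x$, we measure speed by the *cost convergence ratio*

$$\limsup_{i\to\infty}\frac{f^0(x_{i+1})-f^0(\hat x)}{f^0(x_i)-f^0(\hat x)}.\tag{1.2}$$

Wiest and Polak [Wie.1] studied feasible descent methods whose subproblem is a generalized quadratic program (GQP), in which each constraint is replaced by a ball. Their main result, Theorem 5.2, bounds (1.2) for an implementable method by $1-\beta m_0/M_0$. Here $\beta\in(0,1)$ is the backtracking factor, $m_0$ is a lower bound on the tangential curvature of the Fritz John Lagrangian, and $M_0$ is an upper bound on the norms of the individual Hessians. The theorem assumes MFCQ, together with strict complementarity in a form that makes the multiplier unique. Without strict complementarity, their bounds are weakened by factors that depend on the multipliers, and they still require positive curvature for every multiplier.

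The GQP subproblem was later used in the moving balls method [Aus.1]. Its convergence and rate have been analyzed through the Kurdyka-Łojasiewicz inequality [Bol.1, Yu.1]. Anitescu [Ani.1] proved linear convergence of an exact penalty SQP method under MFCQ and quadratic growth. For the prox-linear method with condition number $\kappa$, Drusvyatskiy and Lewis [Dru.1] obtained ratios of the form $1-c\kappa^{-2}$ under subregularity and $1-c\kappa^{-1}$ under tilt stability. Applied to an exact penalty function, these last two methods need not preserve feasibility. Li and Milz [Li.1] recently gave sublinear complexity bounds for a feasible-direction-type method with infeasible starts.

Sharp constants are known in more regular settings. Luenberger [Lue.1] established the Kantorovich ratio for an idealized gradient method that follows geodesics of a regular constraint surface. Taylor, Hendrickx and Glineur [Tay.1], extending [Kle.1], showed that the same ratio is exact for the projected gradient method with the best step size. They require a smooth, strongly convex cost and exact projections onto a convex feasible set. We know of no corresponding result for feasible descent on degenerate nonconvex programs.

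We supply such a result. Let $Q(h)$ be the largest curvature of the Lagrangian in the direction $h$, taken over all multipliers. Suppose that $Q(h)\ge m|h|^2$ on the critical cone and $Q(h)\le M|h|^2$ on its span, where $0<m\le M$. Put $\kappa=M/m$ and

$$\rho_\kappa=\frac{\kappa-1}{\kappa+1},\qquad T_\kappa(\nu)=(\nu-1)\Big(1-\frac\nu\kappa\Big),\qquad\chi(T)=\frac{T}{(1+T)(1+4T)}.$$

Define

$$R(\kappa)=\begin{cases}\rho_\kappa^2,&\kappa\ge3,\\[2pt]\displaystyle\max_{1\le\nu\le\kappa}\nu\,\chi(T_\kappa(\nu)),&1\le\kappa<3.\end{cases}\tag{1.3}$$

For twice continuously differentiable data satisfying MFCQ, we prove the following.

* An implementable method with a gradually refined parameter search has cost convergence ratio at most $R(\kappa)$. The ratio is at most $\rho_\kappa^2$ if the multiplier is unique. We also give bounds for fixed search sets (Theorem 5.2).
* Under the hypotheses of [Wie.1], with or without strict complementarity, one may take $\kappa=M_0/m_0$. The resulting bound is below the square of $1-\beta m_0/M_0$ (Corollary 5.1).
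* Call a step from $x$ a *gradient-span step* if it is a linear combination of $\nabla f^0(x),\dots,\nabla f^p(x)$. The steps of [Pol.1], of [Wie.1] and of our method are of this kind. No rule that takes feasible gradient-span steps has a better uniform local one-step guarantee than $R(\kappa)$ (Theorem 6.1).

Our method differs from that of [Wie.1] and solves more quadratic programs per iteration. Several of its ingredients are borrowed. The safeguarding step comes from the method of centers [Pir.1, Pol.1]. The feasibility correction follows [May.1, Pan.1]. The doubling of constraint values resembles the doubling of Newton steps at singular roots [Gri.1]. Proving a rate by a weighted sum of inequalities is in the spirit of [Kle.1, Tay.1], and our limiting argument uses the upper and lower estimates customary in perturbation theory [Bon.1].

Section 2 states the assumptions. Section 3 proves Kantorovich-type inequalities for a maximum of possibly indefinite quadratic forms on a cone. Section 4 realizes the corresponding step with two quadratic programs. Section 5 contains the algorithm and the main theorem, and Section 6 gives the lower bound.

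## 2. ASSUMPTIONS AND THE OPTIMALITY FUNCTION

Write $\psi(x)=\max_{j\in\underline p}f^j(x)$ and $X=\{x\mid\psi(x)\le0\}$. Given $\hat x\in X$, let $I=\{j\in\underline p\mid f^j(\hat x)=0\}$, $a_j=\nabla f^j(\hat x)$ and $F^j=\nabla^2f^j(\hat x)$. The multiplier set and the critical cone are

$$U=\Big\{u\in\mathbb R^I_+\ \Big|\ a_0+\sum_{j\in I}u^ja_j=0\Big\},\qquad C=\{h\mid\langle a_j,h\rangle\le0\ \ \forall j\in I\cup\{0\}\}.$$

If $I$ is empty and $a_0=0$, we regard $U$ as a single point. Finally, set

$$L_u=f^0+\sum_{j\in I}u^jf^j,\qquad H_u=\nabla^2L_u(\hat x),\qquad Q(h)=\max_{u\in U}\langle h,H_uh\rangle .$$

**Assumption 2.1:**

(i) *The functions $f^0,\dots,f^p$ are twice continuously differentiable near $\hat x\in X$.*

(ii) *The set $U$ is nonempty, and MFCQ holds: some $\bar h$ satisfies $\langle a_j,\bar h\rangle<0$ for all $j\in I$.*

(iii) *There are constants $0<m\le M$ such that*

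$$Q(h)\ge m|h|^2\quad\forall h\in C,\qquad Q(h)\le M|h|^2\quad\forall h\in\operatorname{span}C.\tag{2.1}$$

By (ii), $U$ is a compact polytope, so an upper constant $M$ always exists. Under (i) and MFCQ, the remaining requirements hold for some $m$ and $M$ exactly when $f^0$ grows quadratically on $X$ at $\hat x$ [Bon.1, Ani.1]. We use only the implication proved below. Every individual $H_u$ may take negative values on $C$.

**Lemma 2.1:** *Let Assumption 2.1 hold.*

(a) *For all $x\in X$ near $\hat x$, $f^0(x)-f^0(\hat x)\ge\frac m4|x-\hat x|^2$.*

(b) *For $b\in\mathbb R^I$, put $S(b)=\max_{u\in U}\langle u,b\rangle$. There is a constant $K_0$ such that, for every $b$, some vector $E(b)$ satisfies*

$$b^j+\langle a_j,E(b)\rangle\le0\ \ \forall j\in I,\qquad\langle a_0,E(b)\rangle\le S(b),\qquad|E(b)|\le K_0|b|.\tag{2.2}$$

**Proof:** (a) Suppose that the inequality fails at feasible points $x_i\to\hat x$. Along a subsequence, $(x_i-\hat x)/|x_i-\hat x|$ converges to a unit vector $h$, and first-order expansions show that $h\in C$. For $u\in U$ we have $f^0(x_i)\ge L_u(x_i)$, $L_u(\hat x)=f^0(\hat x)$ and $\nabla L_u(\hat x)=0$. Hence $\langle h,H_uh\rangle\le m/2$ for all $u\in U$, contrary to (2.1).

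(b) By linear programming duality, $\min\{\langle a_0,e\rangle\mid b^j+\langle a_j,e\rangle\le0,\ j\in I\}$ is attained and equals $S(b)$. The linear inequalities in (2.2) are therefore consistent. Since $|S(b)|=O(|b|)$, Theorem A.1 provides a solution of the required size. □

Next we define the safeguarding direction. For $j\in\underline p$, let

$$c^0(x)=0,\qquad c^j(x)=f^j(x)\qquad\text{if }x\in X,\tag{2.3a}$$

$$c^0(x)=-1,\qquad c^j(x)=f^j(x)-\psi(x)\qquad\text{if }x\notin X.\tag{2.3b}$$

With $\Sigma$ the unit simplex in $\mathbb R^{p+1}$, the *optimality function* is

$$\theta(x)=\min_d\max_{0\le j\le p}\Big\{c^j(x)+\langle\nabla f^j(x),d\rangle+\tfrac12|d|^2\Big\}=\max_{\mu\in\Sigma}\Big\{\sum_j\mu^jc^j(x)-\tfrac12\Big|\sum_j\mu^j\nabla f^j(x)\Big|^2\Big\}.\tag{2.4}$$

The minimizer is $d(x)=-\sum_j\mu^j\nabla f^j(x)$ for any maximizing $\mu$. Since $c^j(x)\le0$, we have $\theta(x)\le-\frac12|d(x)|^2$. On $X$ this is the construction of [Pir.1, Pol.1]. The offset $-1$ in (2.3b) will make phase I finite.

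## 3. A CONCEPTUAL STEP ON THE CRITICAL CONE

Throughout this section Assumption 2.1 holds and $\kappa=M/m$. We study one step for the model problem of minimizing $Q$ over $C$.

Fix $\xi\in C$ and let $\sigma(h)=\max_{u\in U}\langle H_u\xi,h\rangle$. This function is sublinear, and $\sigma(\xi)=Q(\xi)$. For $(t,\lambda)$ in the strip $\Pi=(0,\infty)\times[\frac12,1]$, define

$$w(t)=\operatorname*{argmin}_{w\in C}\Big\{\sigma(w)+\frac1{2t}|w-\xi|^2\Big\},\qquad y(t,\lambda)=(1-\lambda)\xi+\lambda w(t)\in C.\tag{3.1}$$

Write $w=w(t)$ and $g=(\xi-w)/t$. Comparing $w$ with its positive multiples, and with $w+sh$ for $h\in C$ and small $s>0$, gives

$$\langle g,w\rangle=\sigma(w),\qquad\langle g,h\rangle\le\sigma(h)\quad\forall h\in C.\tag{3.2}$$

We will also use the following identity, valid for symmetric $H$ and real $s$:

$$\langle y,Hy\rangle=\langle y-s\xi,H(y-s\xi)\rangle+s\langle H\xi,2y-s\xi\rangle.\tag{3.3}$$

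**Proposition 3.1:** *Let $(t,\lambda)\in\Pi$, $\tau=\lambda t$ and $\omega=2(1-\lambda)$. Suppose that $\rho\in(0,1)$ satisfies*

(i) *$1-\rho\le\tau m$ and $\tau M\le1+\rho$,*

(ii) *$\omega\le2\rho^2$,*

(iii) *either $\rho\le\omega$ or $U$ is a singleton.*

*Then $Q(y(t,\lambda))\le\rho^2Q(\xi)$.*

**Proof:** Replacing each $H_u$ by $\tau H_u$ and $t$ by $t/\tau$ does not change $w$ or $y=y(t,\lambda)$. We may therefore assume that $\tau=1$, so that $g=\xi-y$. Put $D=Q(\xi)-\langle g,\xi\rangle$, which is nonnegative by (3.2).

We have $2y-s\xi=2\lambda w+(\omega-s)\xi$. For $s=\pm\rho$, hypothesis (iii) gives $(\omega-s)\langle H_u\xi,\xi\rangle\le(\omega-s)Q(\xi)$. Together with (3.2), this yields

$$\langle H_u\xi,2y-s\xi\rangle\le\langle g,2y-s\xi\rangle+(\omega-s)D\qquad\forall u\in U,\ s=\pm\rho.\tag{3.4}$$

Since $y-\rho\xi\in\operatorname{span}C$, relations (3.3) and (3.4) with $s=\rho$ give

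$$Q(y)\le(1+\rho)|y-\rho\xi|^2+\rho\langle g,2y-\rho\xi\rangle+\rho(\omega-\rho)D.\tag{3.5a}$$

Now take $s=-\rho$ and a multiplier that attains $Q(y+\rho\xi)$. Since $y+\rho\xi\in C$, we obtain

$$-Q(y)\le-(1-\rho)|y+\rho\xi|^2+\rho\langle g,2y+\rho\xi\rangle+\rho(\omega+\rho)D.\tag{3.5b}$$

Factoring a difference of squares shows that

$$(1+\rho)^2|y-\rho\xi|^2-(1-\rho)^2|y+\rho\xi|^2=-4\rho\langle g,y-\rho^2\xi\rangle.$$

Adding $1+\rho$ times (3.5a) to $1-\rho$ times (3.5b), we find

$$2\rho\,Q(y)\le-4\rho\langle g,y-\rho^2\xi\rangle+\rho\langle g,4y-2\rho^2\xi\rangle+2\rho(\omega-\rho^2)D.$$

That is,

$$Q(y)\le\rho^2\langle g,\xi\rangle+(\omega-\rho^2)D=\rho^2Q(\xi)-(2\rho^2-\omega)D.$$

Hypothesis (ii) completes the proof. □

The conditions $\rho\le\omega\le2\rho^2$ can be met with $\rho=\rho_\kappa>0$ exactly when $\kappa\ge3$. For smaller $\kappa$ we let the parameters depend on $\xi$.

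**Proposition 3.2:** *If $1\le\kappa<3$, then for each $\xi\in C$ there is a pair $(t,\lambda)\in\Pi$ such that $Q(y(t,\lambda))\le R(\kappa)Q(\xi)$.*

**Proof:** The case $\xi=0$ is trivial, so by homogeneity let $|\xi|=1$.

First we examine the parameter $t_0=2/(M+m)$. For a unit vector $h\in C$, choose $u$ attaining $Q(\xi+h)$. By polarization,

$$4\sigma(h)\ge4\langle H_u\xi,h\rangle\ge m|\xi+h|^2-M|\xi-h|^2=2(M+m)\langle\xi,h\rangle-2(M-m).$$

Thus $t_0\sigma(h)\ge\langle\xi,h\rangle-\rho_\kappa|h|$ for all $h\in C$. For $w_0=w(t_0)$, (3.2) says that $t_0\sigma(w_0)=\langle\xi,w_0\rangle-|w_0|^2$. Hence $|w_0|\le\rho_\kappa$, and $g_0=(\xi-w_0)/t_0$ satisfies

$$\big|g_0-\tfrac12(M+m)\xi\big|\le\tfrac12(M-m).$$

It follows that $\gamma=\langle g_0,\xi\rangle$ lies in $[m,M]$. With $\nu=M/\gamma\in[1,\kappa]$, we have

$$|g_0|^2\le(M+m)\gamma-Mm=\gamma^2(1+T_\kappa(\nu)),\qquad\gamma\le Q(\xi),\tag{3.6}$$

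where the last inequality comes from (3.2).

Next let $\bar w$ be the projection of $\xi$ onto the cone $\{w\in C\mid\sigma(w)\le0\}$. We claim that $\bar w=w(t)$ for some $t>0$. Let $u_1,\dots,u_N$ be the vertices of $U$. The projection problem has finitely many linear constraints, so there are multipliers $\pi_k\ge0$ such that $\bar w$ minimizes

$$\tfrac12|w-\xi|^2+\sum_k\pi_k\langle H_{u_k}\xi,w\rangle$$

over $C$, and the sum vanishes at $\bar w$. Put $t=\sum_k\pi_k$. If $t=0$, then $\bar w=\xi$, which is impossible because $\sigma(\xi)>0$. For all $w\in C$,

$$\tfrac12|w-\xi|^2+t\sigma(w)\ge\tfrac12|\bar w-\xi|^2\ge\tfrac12|\bar w-\xi|^2+t\sigma(\bar w).$$

This proves the claim.

The vectors $\bar w$ and $\xi-\bar w$ are orthogonal, and $\langle g_0,\bar w\rangle\le\sigma(\bar w)\le0$. Hence $|\bar w|^2=\langle\xi,\bar w\rangle\le\langle\xi-sg_0,\bar w\rangle$ for all $s\ge0$. Taking $s=\gamma/|g_0|^2$ gives $|\bar w|^2\le1-\gamma^2/|g_0|^2$. By (3.6), we can write

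$$|\bar w|^2=\frac T{1+T},\qquad|\xi-\bar w|^2=\frac1{1+T},\qquad0\le T\le T_\kappa(\nu).$$

Finally, set $\zeta=2T/(1+4T)\in[0,\frac12)$, $\lambda=1-\zeta$ and $y=y(t,\lambda)$. Then

$$2y-2\zeta\xi=2\lambda\bar w,\qquad y-2\zeta\xi=(1-2\zeta)\bar w-\zeta(\xi-\bar w).$$

Since $\sigma(\bar w)\le0$, identity (3.3) with $s=2\zeta$ gives

$$Q(y)\le M|y-2\zeta\xi|^2=M\,\frac{(1-2\zeta)^2T+\zeta^2}{1+T}=M\chi(T).$$

By Lemma A.1(a), $\chi(T)\le\chi(T_\kappa(\nu))$. Also $M=\nu\gamma\le\nu Q(\xi)$. Hence $Q(y)\le R(\kappa)Q(\xi)$. □

## 4. IMPLEMENTATION OF THE CONCEPTUAL STEP

The step (3.1) refers to $\hat x$, $U$ and $C$, none of which is known. We now reproduce it asymptotically from function values and the gradients at the current point. For $b\in\mathbb R^p$ and $t>0$, consider the strictly convex quadratic program

$$\mathrm{QP}(x,b,t):\qquad\min_h\Big\{\langle\nabla f^0(x),h\rangle+\frac1{2t}|h|^2\ \Big|\ b^j+\langle\nabla f^j(x),h\rangle\le0\ \ \forall j\in\underline p\Big\}.$$

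By the Kuhn-Tucker conditions, its solution is a gradient-span step from $x$.

**Trial Point Subprocedure 4.1:**

*Data:* $x\in X$ with $\theta(x)<0$; $(t,\lambda)\in\Pi$; $\varepsilon=|\theta(x)|^{1/8}$.

*Step 1:* Let $h$ solve $\mathrm{QP}(x,b,t)$ with $b^j=\max\{2f^j(x),\,f^j(x)-\varepsilon^6\}$. Put $v=x+\lambda h$.

*Step 2:* Let $e$ solve $\mathrm{QP}(x,\tilde b,\varepsilon^2)$ with $\tilde b^j=f^j(v)+\varepsilon^9$. If this program is infeasible, return no point.

*Step 3:* Put $z=v+e$. Return $z$ if $z\in X$ and $|z-x|\le\varepsilon$. Otherwise return no point. □

The program in Step 1 always has the feasible point $h=0$.

For the rest of this section, let Assumption 2.1 hold, and translate so that $\hat x=0$ and $f^0(\hat x)=0$. Call a sequence $x_i\to0$ in $X$ *normalized* if

$$r_i=(2f^0(x_i))^{1/2}>0\qquad\text{and}\qquad x_i/r_i\to\xi$$

for some $\xi$. By Lemma 2.1(a), every sequence in $X\setminus\{0\}$ that tends to $0$ has a normalized subsequence.

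Fix a normalized sequence. We usually omit the index $i$, and all order symbols refer to $i\to\infty$. For $j\in I\cup\{0\}$ we have $f^j(x)/r\to\langle a_j,\xi\rangle$. Therefore $\xi\in C$ and $\langle a_0,\xi\rangle=0$. Taylor expansion gives, uniformly in $u\in U$,

$$\nabla L_u(x)=rH_u\xi+o(r),\qquad2\sum_{j\in I}u^jf^j(x)=r^2\big(\langle\xi,H_u\xi\rangle-1\big)+o(r^2),\tag{4.1}$$

and, for $j\in I\cup\{0\}$,

$$\langle\nabla f^j(x),x\rangle=f^j(x)+\tfrac12r^2\langle\xi,F^j\xi\rangle+o(r^2).\tag{4.2}$$

Let $I_+$ be the set of $j\in I$ such that $u^j>0$ for some $u\in U$. Each term of the sum in (4.1) is nonpositive, so

$$Q(\xi)\le1,\qquad f^j(x)=O(r^2)\quad\forall j\in I_+.\tag{4.3}$$

**Lemma 4.1:** *For large $i$, the quotient $|\theta(x_i)|/r_i^2$ lies between two positive constants. Thus $\varepsilon$ is of exact order $r^{1/4}$.*

**Proof:** For the upper bound, insert in (2.4) a vector $\mu$ proportional to $(1,u)$, where $u\in U$ is extended by zeros, and use (4.1).

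For the lower bound, suppose that $\theta(x)=o(r^2)$ along a subsequence. The maximizers $\mu$ in (2.4) then satisfy

$$\mu^jf^j(x)=o(r^2)\quad\forall j\in\underline p,\qquad\sum_{j=0}^p\mu^j\nabla f^j(x)=o(r).$$

In particular, $\mu^j=o(r^2)$ for $j\in\underline p\setminus I$. Pass to a further subsequence on which $\mu\to\bar\mu$. Then $\sum_j\bar\mu^ja_j=0$, and MFCQ forces $\bar\mu^0>0$. Hence $u=(\bar\mu^j/\bar\mu^0)_{j\in I}$ belongs to $U$.

Whenever $u^j>0$, we have $f^j(x)=o(r^2)$. Thus $\langle\xi,H_u\xi\rangle=1$ by (4.1). But (4.2) now gives

$$o(r^2)=\sum_{j=0}^p\mu^j\langle\nabla f^j(x),x\rangle=\tfrac12r^2\bar\mu^0\big(1+\langle\xi,H_u\xi\rangle\big)+o(r^2)=\bar\mu^0r^2+o(r^2),$$

a contradiction. □

**Lemma 4.2:** *Let $t_i\to t>0$, and let $h_i$ be computed by Step 1 of Subprocedure 4.1 from $x_i$ and $t_i$. Then $(x_i+h_i)/r_i\to w(t)$.*

**Proof:** Let $V\le0$ be the optimal value in Step 1, and let $\Phi(w)=\sigma(w)+|w-\xi|^2/(2t)$. By (4.3) and Lemma 4.1, $b^j=2f^j(x)$ for $j\in I_+$ and large $i$. Adding the constraints with weights $u\in U$ to the objective gives

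$$0\ge V\ge\langle\nabla L_u(x),h\rangle+2\sum_{j\in I}u^jf^j(x)+\frac{|h|^2}{2t_i}.\tag{4.4}$$

By (4.1), $h=O(r)$. It therefore suffices to show that $w'=w(t)$ on any subsequence along which

$$(x+h)/r\to w',\qquad f^j(x)/r^2\to\varphi^j\quad\forall j\in I_+.$$

Set $\varphi^j=0$ for $j\in I\setminus I_+$.

The constraints and the inequality $V\le0$ imply

$$f^j(x)+\langle\nabla f^j(x),h\rangle\le\varepsilon^6\quad\forall j\in\underline p,\qquad\langle\nabla f^0(x),h\rangle\le0.\tag{4.5}$$

Since $\varepsilon^6=o(r)$, division by $r$ shows that $w'\in C$. From (4.1) and (4.4), maximizing over $u$, we obtain

$$\liminf V/r^2\ge\Phi(w')-1.\tag{4.6}$$

For an upper estimate, write $w=w(t)$ and $k^j=\langle F^j\xi,w-\frac12\xi\rangle$ for $j\in I\cup\{0\}$. Let $k=(k^j)_{j\in I}$, and let $\mathbf 1$ be the vector of ones. Fix $\delta>0$ and put

$$\bar e=E(\varphi+k+\delta\mathbf 1),\qquad\tilde h=rw-x+r^2\bar e.$$

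For $j\in I\cup\{0\}$, (4.2) and $\langle a_j,w\rangle\le0$ give

$$\langle\nabla f^j(x),\tilde h\rangle\le-f^j(x)+r^2\big(k^j+\langle a_j,\bar e\rangle\big)+o(r^2).\tag{4.7}$$

For $j\in I$ we also have $b^j-f^j(x)\le r^2\varphi^j+o(r^2)$. By (2.2), it follows that $b^j+\langle\nabla f^j(x),\tilde h\rangle\le-\delta r^2+o(r^2)$. The constraints with $j\notin I$ hold for large $i$ because $b^j\le f^j(x)$ and $\tilde h\to0$. Thus $\tilde h$ is eventually feasible, and (4.7) with $j=0$ yields

$$\limsup V/r^2\le-\tfrac12+k^0+S(\varphi+k+\delta\mathbf 1)+\frac{|w-\xi|^2}{2t}.$$

By (4.1), $\langle u,\varphi\rangle=\frac12(\langle\xi,H_u\xi\rangle-1)$ for all $u\in U$. Hence

$$-\tfrac12+k^0+\langle u,\varphi+k\rangle=\langle H_u\xi,w\rangle-1.$$

Letting $\delta\to0$, we obtain $\limsup V/r^2\le\Phi(w)-1$. With (4.6), this gives $\Phi(w')\le\Phi(w)$. The minimizer of $\Phi$ on $C$ is unique, so $w'=w$. □

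**Proposition 4.1:** *Let $(t_i,\lambda_i)\in\Pi$ converge to $(t,\lambda)\in\Pi$. For large $i$, Subprocedure 4.1 with data $x_i,t_i,\lambda_i$ returns a point $z_i$, and*

$$\limsup_{i\to\infty}\frac{f^0(z_i)}{f^0(x_i)}\le Q(y(t,\lambda)).\tag{4.8}$$

**Proof:** By Lemma 4.2, $v/r\to y=y(t,\lambda)$. From (4.5), the feasibility of $x$ and Taylor's theorem,

$$f^j(v)\le O(r^{3/2})\quad\forall j\in I,\qquad f^0(v)\le O(r^2).$$

For $u\in U$, it follows that $\sum_{j\in I}u^jf^j(v)=L_u(v)-f^0(v)\ge-O(r^2)$. Therefore $|f^j(v)|=O(r^{3/2})$ for $j\in I_+$.

Define $\ell^j=f^j(v)$ for $j\in I_+$, and $\ell^j=\max\{f^j(v),0\}$ for $j\in I\setminus I_+$. Then $|\ell|=O(r^{3/2})$, and

$$f^0(v)+S(\ell)=\max_{u\in U}L_u(v)=\tfrac12r^2Q(y)+o(r^2).\tag{4.9}$$

The vector $\tilde e=E(\ell+2\varepsilon^9\mathbf 1)$ has norm $O(r^{3/2})$, and $\nabla f^j(x)=a_j+O(r)$. Hence

$$\tilde b^j+\langle\nabla f^j(x),\tilde e\rangle\le-\varepsilon^9+O(r^{5/2})\qquad\forall j\in I.$$

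The right side is eventually negative, since $\varepsilon^9$ has exact order $r^{9/4}$. The constraints with $j\notin I$ hold by continuity. So $\tilde e$ is feasible in Step 2 for large $i$, and the optimal value $W$ of that program satisfies

$$W=\langle\nabla f^0(x),e\rangle+\frac{|e|^2}{2\varepsilon^2}\le S(\ell)+O(r^{9/4}).\tag{4.10}$$

On the other hand, adding the constraints with weights $u$ that attain $S(\ell)$ gives

$$W\ge S(\ell)+\langle\nabla L_u(x),e\rangle+\frac{|e|^2}{2\varepsilon^2}.$$

Consequently $|e|^2\le O(r^{3/2})|e|+O(r^{11/4})$, and so $|e|=O(r^{11/8})$. The segment from $v$ to $z=v+e$ lies within $O(r)$ of $x$. Thus

$$f^j(z)=f^j(v)+\langle\nabla f^j(x),e\rangle+O(r^{19/8}),\qquad0\le j\le p.\tag{4.11}$$

For $j\in\underline p$, the right side is at most $-\varepsilon^9+O(r^{19/8})$, which is eventually negative. Also $|z-x|=O(r)=o(\varepsilon)$. Hence $z$ is returned.

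For $j=0$, relations (4.9)-(4.11) give $f^0(z)\le\frac12r^2Q(y)+o(r^2)$. Since $f^0(x)=\frac12r^2$, this is (4.8). □

## 5. A STABILIZED PHASE I - PHASE II ALGORITHM

The complete method compares the trial points with a step along $d(x)$.

**Algorithm 5.1:**

*Data:* $x_0\in\mathbb R^n$; finite sets $P_0,P_1,\ldots\subset\Pi$; $i=0$.

*Step 1:* Solve (2.4) for $\theta(x_i)$ and $d_i=d(x_i)$. Stop if $\theta(x_i)=0$.

*Step 2:* Put $x_i'=x_i+s_id_i$, where $s_i$ is the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that

$$\max_{0\le j\le p}\{c^j(x_i)+f^j(x_i+sd_i)-f^j(x_i)\}\le\tfrac12s\,\theta(x_i).\tag{5.1}$$

*Step 3:* If $x_i\notin X$, put $x_{i+1}=x_i'$. Otherwise run Subprocedure 4.1 at $x_i$ for each $(t,\lambda)\in P_i$, and let $x_{i+1}$ be a point of least cost among $x_i'$ and the points returned.

*Step 4:* Increase $i$ by one and return to Step 1. □

An iteration evaluates gradients only at $x_i$ and solves at most $1+2|P_i|$ convex quadratic programs.

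We say that the sets $P_i$ *fill* $\Pi$ if every point of $\Pi$ is the limit of a sequence $(t_i,\lambda_i)\in P_i$. For example, this holds for

$$P_i=\Big\{\Big(\frac k{N_i},\ \frac12+\frac l{2N_i}\Big)\ \Big|\ 1\le k\le N_i^2,\ 0\le l\le N_i\Big\},$$

where $k,l,N_i$ are integers and $N_i\to\infty$ as slowly as desired. This choice uses no information about the problem.

As in [Wie.1], the first-order conditions at a point $\bar x$, feasible or not, are that some $\mu\in\Sigma$ satisfy

$$\sum_{j=0}^p\mu^j\nabla f^j(\bar x)=0,\qquad\sum_{j\in\underline p}\mu^jf^j(\bar x)=\max\{\psi(\bar x),0\}.\tag{5.2}$$

By (2.4), they hold at any point where the algorithm stops. The next theorem follows from the usual Armijo argument.

**Theorem 5.1:** *Suppose that the functions in (1.1) are continuously differentiable, and that $\bar x$ is an accumulation point of an infinite sequence constructed by Algorithm 5.1.*

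(a) *If no iterate is feasible, then $\psi(\bar x)\ge0$ and (5.2) holds with $\mu^0=0$.*

(b) *If some iterate is feasible, then all later iterates are feasible, their costs decrease strictly, $\bar x\in X$, and (5.2) holds.*

**Proof:** Since $c^j(x)\le0$, (2.4) gives

$$c^j(x)+s\langle\nabla f^j(x),d(x)\rangle\le s\,\theta(x)\qquad\forall s\in(0,1].\tag{5.3}$$

Hence Step 2 is finite. If $x_i\notin X$, then (5.1) gives $\psi(x_{i+1})\le\psi(x_i)+\frac12s_i\theta(x_i)$. If $x_i\in X$, it gives $x_{i+1}\in X$ and $f^0(x_{i+1})\le f^0(x_i)+\frac12s_i\theta(x_i)$.

In either case (a) or case (b), a continuous function eventually decreases along a sequence with an accumulation point. Its values converge, so $s_i\theta(x_i)\to0$. Moreover, only one of the formulas (2.3a), (2.3b) is used from some index on. For this proof, use that formula to define $\theta$ on all of $\mathbb R^n$. Then $\theta$ is continuous and $d$ is locally bounded.

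Suppose that $\theta(\bar x)<0$. The linearization error in (5.1) is $o(s)$, uniformly for $x_i$ near $\bar x$. By (5.3), $s_i$ is bounded away from zero along a subsequence converging to $\bar x$. This contradicts $s_i\theta(x_i)\to0$. Hence $\theta(\bar x)=0$, and the dual form of (2.4) gives (5.2). In case (a), $c^0=-1$ forces $\mu^0=0$. □

We can now state the main result.

**Theorem 5.2:** *Suppose that Algorithm 5.1 constructs an infinite sequence with an accumulation point $\hat x$ at which Assumption 2.1 holds. Let $\kappa=M/m$.*

(a) *The iterates are feasible from some index on, and $x_i\to\hat x$.*

(b) *If the sets $P_i$ fill $\Pi$, then*

$$\limsup_{i\to\infty}\frac{f^0(x_{i+1})-f^0(\hat x)}{f^0(x_i)-f^0(\hat x)}\le R(\kappa).\tag{5.4}$$

*If, in addition, $U$ is a singleton, the left side is at most $\rho_\kappa^2$.*

(c) *If $\kappa\ge3$, then (5.4) also holds whenever every $P_i$ contains the pair*

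$$t=\frac4{M+3m},\qquad\lambda=\frac{M+3m}{2(M+m)}.$$

(d) *Let $\beta\in(0,1)$, $\bar\tau>0$ and $N\in\mathbb N$ satisfy $\bar\tau\beta^N\le2/(M+m)\le\bar\tau$. Suppose that every $P_i$ contains the pairs $(\bar\tau\beta^k/\lambda,\lambda)$ with $0\le k\le N$ and $\lambda\in\{\frac12,1\}$. Put $\bar\rho=1-2\beta m/(M+m)$. Then the left side of (5.4) is at most $\max\{\bar\rho^2,\frac12\}$, and at most $\bar\rho^2$ if $U$ is a singleton.*

(e) *The bounds in (b)-(d) are uniform near $\hat x$. That is, they hold for every sequence $x_i\to\hat x$ in $X\setminus\{\hat x\}$, with $x_{i+1}$ replaced by the outcome of Steps 1-3 started from $x_i$.*

**Proof:** (a) The conclusion of Theorem 5.1(a) at $\hat x$ would contradict MFCQ. Hence the iterates are eventually feasible, and their costs decrease to $f^0(\hat x)$. For $x_i\in X$,

$$|x_{i+1}-x_i|\le\max\{|2\theta(x_i)|^{1/2},\,|\theta(x_i)|^{1/8}\}.$$

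The function $\theta$ is continuous on $X$ and vanishes at $\hat x$.

Let $B$ be a ball about $\hat x$ on which Lemma 2.1(a) holds. Choose a smaller closed ball $B'$ about $\hat x$, of radius $\delta$, such that $x_i\in B'\cap X$ implies $x_{i+1}\in B$. Some feasible iterate lies in $B'$ and has cost at most $f^0(\hat x)+m\delta^2/4$. By descent and Lemma 2.1(a), the next iterate has the same properties. Thus all later iterates lie in $B'$, and Lemma 2.1(a) gives $x_i\to\hat x$. No iterate equals $\hat x$, since the algorithm would stop there.

(b)-(e) It suffices to treat an arbitrary sequence as in (e). By Lemma 4.1, applied to subsequences, $\theta(x_i)<0$ for large $i$. Pass to a normalized subsequence along which the upper limit is attained, and let $\xi$ be as in Section 4.

If $(t,\lambda)\in\Pi$ is a limit of points of $P_i$, then Step 3 and Proposition 4.1 bound the upper limit by $Q(y(t,\lambda))$. Since $Q(\xi)\le1$ by (4.3), it remains to choose $(t,\lambda)$.

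For (c), and for (b) with $\kappa\ge3$, use the pair in (c). It has $\tau=2/(M+m)$ and $\omega=\rho_\kappa\ge\frac12$, so Proposition 3.1 applies with $\rho=\rho_\kappa$. For (b) with $\kappa<3$, use the pair supplied by Proposition 3.2. If $U$ is a singleton, use $t=2/(M+m)$ and $\lambda=1$. Proposition 3.1 then applies for every $\rho\in(\rho_\kappa,1)$.

For (d), some $\tau=\bar\tau\beta^k$ lies in $[2\beta/(M+m),\,2/(M+m)]$. Apply Proposition 3.1 with this $\tau$, with $\lambda=\frac12$ and with $\rho=\max\{\bar\rho,2^{-1/2}\}$. If $U$ is a singleton, take $\lambda=1$ and $\rho=\bar\rho$ instead. □

For comparison with [Wie.1], we restate the hypotheses used there.

**Corollary 5.1:** *Suppose that*

(i) *the functions in (1.1) are twice continuously differentiable,*

(ii) *the set $\{x\mid\psi(x)\le\max\{\psi(x_0),0\}\}$ is bounded, and (5.2) holds at exactly one point $\hat x$, which is feasible and satisfies MFCQ,*

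(iii) *there is an $m_0>0$ such that $\langle h,\sum_j\mu^jF^jh\rangle\ge m_0|h|^2$ for every $\mu$ satisfying (5.2) at $\hat x$ and every $h$ orthogonal to $\{a_j\}_{j\in I_+}$.*

*Let $M_0\ge\max\{m_0,\|F^0\|,\dots,\|F^p\|\}$, and let the sets $P_i$ fill $\Pi$. Then Algorithm 5.1 either stops at $\hat x$, or becomes feasible and converges to $\hat x$ with cost convergence ratio at most*

$$R(M_0/m_0)\le(1-m_0/M_0)^2.$$

*If every multiplier is strictly complementary, the ratio is at most $((M_0-m_0)/(M_0+m_0))^2$.*

**Proof:** The iterates stay in the bounded set of (ii). By Theorem 5.1, an infinite sequence has $\hat x$ as an accumulation point.

By MFCQ, the vectors $\mu$ in (5.2) at $\hat x$ are exactly the vectors $(1,u)/(1+|u|_1)$ with $u\in U$, and $H_u=\sum_j\mu^jF^j/\mu^0$. Let $\underline\mu>0$ be the least value of $\mu^0$. Then $Q(h)\le(M_0/\underline\mu)|h|^2$ for all $h$.

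For $h\in C$ and $u\in U$, every term of $\langle a_0,h\rangle+\sum_ju^j\langle a_j,h\rangle=0$ is nonpositive. Hence $h$ is orthogonal to $a_j$ for all $j\in I_+$. Applying (iii) to a multiplier with $\mu^0=\underline\mu$ gives $Q(h)\ge(m_0/\underline\mu)|h|^2$ on $C$.

Thus Assumption 2.1 holds with $\kappa=M_0/m_0$, and the first bound follows from Theorem 5.2(b) and Lemma A.1(b).

If $U$ contained two points, the line through them would leave $U$ at a multiplier with a zero component. Strict complementarity of every multiplier therefore makes $U$ a singleton, and Theorem 5.2(b) gives the second bound. □

Since the iterates are eventually feasible, the same bounds hold for the exact penalty functions considered in Theorem 5.2(b) of [Wie.1].

## 6. WORST-CASE EXAMPLES

We now show that the constant $R(\kappa)$ in Theorem 5.2(e) cannot be lowered by any choice of gradient-span steps, even on convex problems.

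**Theorem 6.1:** *Let $0<m\le M$ and $\kappa=M/m$. There is a problem (1.1) in three variables, with a linear cost and two convex quadratic constraints, such that*

(a) *Assumption 2.1 holds at $\hat x=0$ with the constants $m$ and $M$, and $f^0(\hat x)=0$;*

(b) *there are feasible points $x\ne\hat x$, arbitrarily close to $\hat x$, for which every feasible $z\in x+\operatorname{span}\{\nabla f^0(x),\nabla f^1(x),\nabla f^2(x)\}$ satisfies $f^0(z)\ge R(\kappa)f^0(x)$.*

**Proof:** For positive definite $2\times2$ matrices $A_1,A_2$, consider

$$\min_{(\eta,s)\in\mathbb R^2\times\mathbb R}\{s\mid\tfrac12\langle\eta,A_j\eta\rangle-s\le0,\ j=1,2\}.\tag{6.1}$$

At the origin MFCQ holds, $U$ is the unit simplex, and $C=\mathbb R^2\times\{0\}$. Identifying $C$ with $\mathbb R^2$, we have $Q(\eta)=\max_j\langle\eta,A_j\eta\rangle$. Statement (a) holds if $A_1$ has eigenvalues $m$ and $M$, and the eigenvalues of $A_2$ are at most $M$.

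Suppose that $\xi\neq0$ and that $A_1\xi$ and $A_2\xi$ are multiples of one vector $g$. Take $x=(\delta\xi,\frac12\delta^2Q(\xi))$ with $\delta>0$. The $\eta$-component of any $z$ as in (b) lies on the line $\delta(\xi+\mathbb Rg)$. Hence

$$\frac{f^0(z)}{f^0(x)}\ge\min_{\eta\in\xi+\mathbb Rg}\frac{Q(\eta)}{Q(\xi)}.\tag{6.2}$$

If $\kappa\ge3$ or $\kappa=1$, we use the classical example for steepest descent: $A_1=A_2=\operatorname{diag}(m,M)$, $\xi=(1/m,1/M)$ and $g=(1,1)$. The right side of (6.2) is then $1-4mM/(M+m)^2=\rho_\kappa^2=R(\kappa)$.

Now let $1<\kappa<3$. By Lemma A.1(c), the maximum in (1.3) is attained at some $\nu\in(1,\kappa)$ with $\nu\le1+\kappa/2$. Put $T=T_\kappa(\nu)$, $\xi=(1,\sqrt T)$ and $g=(1,0)$. For $0<\alpha<1$, define

$$A(\alpha)=M\Big(\mathrm{Id}-\frac{q_\alpha q_\alpha^{\top}}{\alpha+T}\Big),\qquad q_\alpha=(\alpha,\sqrt T).$$

Then $A(\alpha)\xi=M(1-\alpha)g$. The eigenvalues of $A(\alpha)$ are $M$ and $M\alpha(1-\alpha)/(\alpha+T)\in(0,M)$.

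Choose $A_1=A(\alpha_1)$ with $\alpha_1=(\nu-1)/\kappa\in(0,\frac12]$, and $A_2=A(\frac12)$. Direct calculation gives

$$1+T=\nu(1-\alpha_1),\qquad\alpha_1+T=(\nu-1)(1-\alpha_1).$$

The smaller eigenvalue of $A_1$ is therefore $M\alpha_1/(\nu-1)=m$, which proves (a). Since $\alpha_1\le\frac12$,

$$Q(\xi)=M(1-\alpha_1)=M(1+T)/\nu.$$

For every point $\eta=(\zeta,\sqrt T)$ of the line $\xi+\mathbb Rg$,

$$Q(\eta)\ge\langle\eta,A_2\eta\rangle=M\,\frac{(1+4T)\zeta^2-4T\zeta+2T}{2+4T}\ge\frac{MT}{1+4T}.$$

The right side of (6.2) is thus at least $\nu\chi(T)=R(\kappa)$. □

## 7. CONCLUSION

Under Assumption 2.1, the best uniform local one-step cost ratio of feasible gradient-span methods is exactly $R(M/m)$. For $M/m\ge3$, degenerate nonconvex constraints cost nothing in this measure, since the ratio is that of unconstrained steepest descent with exact line search. For $1<M/m<3$, nonunique multipliers can force a strictly larger ratio, by a factor of at most $4/3$.

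The results are asymptotic, and we report no numerical experiments. The lower bound concerns a single step from an unfavorable point. It does not rule out faster convergence along particular sequences or over several steps. Nor does it apply to methods that use past gradients or second derivatives, which can converge superlinearly [Pan.1, Ani.2].

## 8. APPENDIX

Lemma 2.1 uses the following case of Hoffman's error bound.

**Theorem A.1** [Hof.1]: *For each real matrix $A$ there is a constant $K$ such that every consistent system $Ae\le b$ has a solution with $|e|\le K|b|$.* □

The remaining lemma collects the properties of (1.3) used above.

**Lemma A.1:**

(a) *The function $\chi$ is increasing on $[0,\frac12]$. If $1\le\kappa<3$, then $0\le T_\kappa(\nu)\le(\kappa-1)^2/(4\kappa)<\frac13$ on $[1,\kappa]$.*

(b) *For all $\kappa\ge1$, $R(\kappa)\le\min\{\frac43\rho_\kappa^2,\,(1-1/\kappa)^2\}$. If $1<\kappa<3$, then $R(\kappa)>\rho_\kappa^2$.*

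(c) *If $1<\kappa<3$, every maximizer $\nu$ in (1.3) satisfies $1<\nu<\kappa$ and $\nu\le1+\kappa/2$.*

**Proof:** (a) For $T>0$,

$$\frac{\chi'(T)}{\chi(T)}=\frac{1-4T^2}{T(1+T)(1+4T)}.\tag{A.1}$$

The concave quadratic $T_\kappa$ vanishes at $1$ and $\kappa$, and is largest at $(\kappa+1)/2$.

(b) For $\kappa<3$, part (a) gives

$$R(\kappa)\le\kappa\,\chi\Big(\frac{(\kappa-1)^2}{4\kappa}\Big)=\frac{\kappa^2}{\kappa^2-\kappa+1}\,\rho_\kappa^2.$$

The last expression also bounds $R(\kappa)$ for $\kappa\ge3$. The factor in front of $\rho_\kappa^2$ is at most $\frac43$, because $(\kappa-2)^2\ge0$. It is at most $(\kappa+1)^2/\kappa^2$, because $\kappa^4\le(\kappa+1)(\kappa^3+1)$. This proves both upper bounds.

For $1<\kappa<3$, write $\rho=\rho_\kappa\in(0,\frac12)$, and take $\nu=(\kappa^2+1)/(\kappa+1)=(1+\rho^2)/(1-\rho)$. Then $T_\kappa(\nu)=\rho^2$, and

$$R(\kappa)\ge\frac{\rho^2}{(1-\rho)(1+4\rho^2)}=\frac{\rho^2}{1-\rho(1-2\rho)^2}>\rho^2.$$

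(c) The function being maximized vanishes at the endpoints and is positive between them. Suppose that $1+\kappa/2<\nu<\kappa$. Then $T_\kappa'(\nu)<-1/\kappa$ and $0<T_\kappa(\nu)<(\kappa-2)/4<\frac14$. For $0<T<\frac14$, the right side of (A.1) exceeds $\frac65$. Therefore

$$\frac d{d\nu}\log\big(\nu\chi(T_\kappa(\nu))\big)<\frac2{\kappa+2}-\frac6{5\kappa}<0,$$

so $\nu$ is not a maximizer. □
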